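\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Single Unsensed Path Cancels the Pre-Log Gain of Sensing-Assisted Communication in Generic Single-Antenna Channels with Long Fading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

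\begin{abstract}
A transmitter that senses the scatterers of its own channel can pre-equalize them and save pilots. We ask how much of this benefit survives when some scatterers are not sensed. The model is a single-antenna noncoherent Rayleigh block-fading channel with block length $T$ and $Q\le T$ paths of fixed powers and known, generic Doppler shifts. Of these paths, $L$ return resolved echoes to the transmitter. The capacity pre-log is $1-Q/T$ without the echoes and $1-1/T$ if every path is sensed. We prove that if even one path is unsensed and $T>L(2Q-3)$, then the capacity-distortion function at power $P$ is $(1-Q/T)\log P+O(\log\log P)$, for every distortion exceeding the minimum by a fixed factor. Thus no coding scheme obtains a pre-log gain from the echoes. Shorter blocks behave differently. With exactly one unsensed path, the optimal saving is of order $L^2/T$ symbols per block whenever $T\le L^2$, and for odd $T=Q$ the echoes raise the pre-log from zero to exactly $(T-1)/(2T)$. The converse counts chains of channel states that the receiver cannot distinguish.
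\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, sensing-assisted communication, correlated sensing and channel states, noncoherent capacity, capacity-distortion tradeoff.
\end{IEEEkeywords}

\section{Introduction}
In a vehicular link, the objects observed by the radar are often the objects that scatter the data signal. Integrated sensing and communication (ISAC) therefore promises more than shared hardware and spectrum: the echoes describe the communication channel, so they might replace pilots. Schemes built on this idea use radar estimates to pre-compensate the channel \cite{yuan} or to assist its estimation \cite{jiang}. How much channel information the echoes provide, and how large the resulting gain can be, are listed among the open challenges of the field in \cite{lu}.

The basic information-theoretic model of ISAC is due to Kobayashi, Caire and Kramer \cite{kobayashi}; see also \cite{ahmadipour}, and \cite{xiong} for Gaussian channels. Liu, Li, Liu, Lu and Han \cite{liu} extended it to a sensing state that is only correlated with the channel state, and to a receiver with imperfect channel state information (CSI). Their Gaussian example has two paths, only one of which returns an echo. However, their states are independent over time, so an echo says nothing about later channel uses. Accordingly, the maximum rate in their theorem equals the capacity without echoes, whatever the correlation.

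When the fading has memory, the cost of missing CSI is well understood in the absence of echoes. A single-antenna channel whose fading has rank $Q$ in each block of $T$ symbols has capacity pre-log $1-Q/T$ \cite{liang}, which corresponds to one pilot per path. Additional receive antennas can reduce this cost \cite{morgenshtern}. Recent work treats noncoherent ISAC \cite{yang} and sparse multi-antenna channels \cite{xiongdof}, in both cases with inputs independent of the current fading. Partial knowledge at the transmitter has been studied for fading dirty-paper channels \cite{rini} and for broadcast channels \cite{davoodi}, where Davoodi and Jafar proved a collapse of degrees of freedom by counting aligned images. Their argument requires the unknown coefficients to have a bounded joint density over time. This fails for a path whose gain is constant over a block.

These results leave open the question raised by the example of \cite{liu}: what is the correlation between sensing and channel states worth when the radar sees only part of the channel? If $L$ paths are sensed, one might expect to save $L$ pilots, which is also the bound obtained by revealing their gains to the receiver. Improving this bound is difficult, because the transmitter may precode with an arbitrary nonlinear function of the sensed gains that changes with the signal-to-noise ratio (SNR).

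In this paper, we answer the question at high SNR for single-antenna links with generic Doppler shifts and long blocks. If all $Q$ paths are sensed, $Q-1$ pilots are saved. If any path is unsensed and $T>L(2Q-3)$, \emph{none} is saved. This holds however small the fixed power of that path is, and even if the echoes are noiseless. We also bound the saving for every $T\ge Q$. For one unsensed path and $T\le L^2$, a new precoder attains this bound within a constant factor. In that case the block length at which sensing stops increasing the pre-log lies between $L^2$ and $2L^2$.

The converse is an estimate of Kakeya type. We borrow from harmonic analysis the idea of counting chains of incidences and recovering a chain from its endpoints \cite{christ,katztao}. The precoder is related to the compression examples for Kakeya sets of curves \cite{bourgain,wisewell}. No Kakeya theorem is used.

\section{System Model}\label{sec:model}
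Consider a channel with $L\ge1$ sensed paths and $M\ge0$ unsensed paths. Let $Q=L+M$ and let the block length be $T\ge\max\{Q,2\}$. The gains of the sensed paths form the sensing state $\va\in\CC^L$, and the other gains form $\vb\in\CC^M$. The entries of $\vg=(\va,\vb)$ are independent, with $g_q\sim\mathcal{CN}(0,\nu_q)$ and $\nu_q>0$. They are drawn anew in each block. In slot $t\in\{0,\dots,T-1\}$ of a block, the channel state, the output and the echoes are
\begin{align}
S_t(\vg)&=\sum_{q=1}^{Q}g_qe^{\ii\omega_qt},\qquad Y_t=S_t(\vg)X_t+N_t,\notag\\
Z_{l,t}&=\alpha_la_le^{\ii\omega_lt}X_t+N_{l,t},\qquad l=1,\dots,L.\notag
\end{align}
All noises are independent $\mathcal{CN}(0,1)$. The Doppler shifts $\omega=(\omega_1,\dots,\omega_Q)$, the variances and the reflection coefficients $\alpha_l\ne0$ are fixed and known to both terminals. Neither terminal is told the gains.

A code of rate $R$ nats per symbol over $n$ blocks has
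\begin{enumerate}
\item a message $W$, uniform on $\{1,\dots,\lceil e^{nTR}\rceil\}$;
\item an encoder that computes each input from $W$ and all earlier echoes, with expected total energy at most $nTP$;
\item a decoder that estimates $W$ from the outputs;
\item an estimator that computes $\hat\va_1,\dots,\hat\va_n$ from the inputs and echoes.
\end{enumerate}
The capacity-distortion function $C(D,P)$ is the supremum of the rates achievable with vanishing error probability and $\limsup_n\frac1n\sum_i\EE\|\va_i-\hat\va_i\|^2\le D$. Given the message and the echoes, $a_l$ is Gaussian with variance $(\nu_l^{-1}+|\alpha_l|^2\|X\|^2)^{-1}$. By Jensen's inequality, the least distortion is
\[
D_{\min}(P)=\sum_{l=1}^L\big(\nu_l^{-1}+|\alpha_l|^2TP\big)^{-1}.
\]
Throughout, we fix $\epsilon>0$ and let $D=D(P)$ be any function with $(1+\epsilon)D_{\min}(P)\le D\le\infty$.

For distinct Doppler shifts, an encoder that ignores the echoes has optimal pre-log $1-Q/T$ \cite{liang}. We therefore measure the benefit of sensing by
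\[
G(P)=\frac{T\,C(D,P)}{\log P}-(T-Q),
\]
the number of symbols saved per block. We write $G\le\gamma$ if $\limsup_{P\to\infty}G(P)\le\gamma$, $G\ge\gamma$ if $\liminf_{P\to\infty}G(P)\ge\gamma$, and $G=\gamma$ if both hold. \emph{The problem is to determine how $G$ depends on the numbers of sensed and unsensed paths.}

Products, quotients, powers and logarithms of vectors in $\CC^T$ are taken entrywise, and $\one$ is the all-one vector. The principal logarithm is $\Log$. The symbol $[\cdot]_\delta$ denotes rounding of real and imaginary parts to multiples of $\delta$. We put $\delta=P^{-1/2}$. A common Doppler shift can be removed by derotating the outputs and echoes, so \emph{when $M\ge1$ we take $\omega_{L+1}=0$.}

\section{Capacity-Distortion Function at High SNR}
This section states the main result and two lemmas, and then derives the converse and the simpler achievability claims. For $M\ge1$, define
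\begin{equation}\label{eq:kappa}
\kappa=\left\lfloor\frac{T+L-1}{Q-1}\right\rfloor=\left\lceil\frac{T-M+1}{Q-1}\right\rceil .
\end{equation}

\begin{theorem}\label{thm}
The following hold for Lebesgue-almost every $\omega$.
\begin{enumerate}
\item If $M=0$, then $G=Q-1$, i.e., the pre-log is $1-1/T$.
\item If $M\ge1$, then
\begin{equation}\label{eq:upper}
0\le G\le\min\left\{\frac L\kappa,\ \frac{(L-\lfloor\kappa/2\rfloor)^+}{\lceil\kappa/2\rceil}\right\}.
\end{equation}
If in addition $T>L(2Q-3)$, then
\begin{equation}\label{eq:collapse}
C(D,P)=\Big(1-\frac QT\Big)\log P+O(\log\log P).
\end{equation}
\item If $M=1$, then $G\ge\max\{\lambda/2,\ L-\lfloor T/2\rfloor\}$, where $\lambda$ is the largest nonnegative integer such that
\begin{equation}\label{eq:lambda}
\sum_{i=0}^{\lambda-1}\left\lceil\frac{T+i}{L}\right\rceil\le L .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
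Let $M=1$. For almost every $\omega$:
\begin{enumerate}
\item if $T>2L^2-L$, then $G=0$;
\item if $T\le L^2$, then $L^2/(12T)\le G\le L^2/T$, and the constant $1/12$ may be replaced by $1/2-o(1)$ when $T/L\to\infty$ and $L^2/T\to\infty$;
\item if $T=Q$, then the pre-log lies between $\lfloor(T-1)/2\rfloor/T$ and $(T-1)/(2T)$, and these coincide for odd $T$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Here $\kappa=\lceil T/L\rceil$, which gives 1) and the upper bound in 2). The first term in \eqref{eq:lambda} is $\kappa$, and the terms with $i<L$ are at most $\kappa+1\le3T/L$. Hence $\lambda\ge\max\{1,\lfloor L/(\kappa+1)\rfloor\}$ when $T\le L^2$, which gives the lower bounds in 2). For 3), use $\kappa=2$ and $G\ge L-\lfloor T/2\rfloor$.
\end{IEEEproof}

The proof rests on two lemmas about the effective channel, that is, the product of the channel state and the precoder. The first says that no precoder can make its entropy small.

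\begin{lemma}\label{lem:entropy}
Let $M\ge1$, and let $k\ge1$ and $0\le u\le\min\{k,L\}$ be integers with $k+u\le\kappa$. For almost every $\omega$, every measurable $x:\CC^L\to(\CC\setminus\{0\})^T$ with constant entry $x_0$ satisfies
\[
H\Big(\big[\Log\big(S(\vg)x(\va)\big)\big]_\delta\Big)\ge\Big(Q-\frac{L-u}{k}\Big)\log P-O(\log\log P).
\]
The error term is uniform in $x$.
\end{lemma}

Lemma \ref{lem:entropy} is proved in Appendix \ref{app:entropy}. The idea is as follows. If the entropy is small, many values of $\vg$ give the same output. Move from one such value to another, redraw the unsensed gains, and repeat $k$ times. The unknown precoder values cancel along this chain, except at its two ends. For $k\le\kappa$, the ends and the redrawn gains essentially determine the chain. The far end has only $L$ dimensions, so each step can hide at most $L/k$ dimensions. For longer blocks, $u$ of the redrawn gains can be recovered as well, which leaves only $L-u$ dimensions.

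For the second lemma, a \emph{precoder} is a measurable map $f:\CC^L\to\CC^T$ with $f_0=1$. It may depend on $\delta$, but its entries must be bounded above and away from zero uniformly for small $\delta$.

\begin{lemma}\label{lem:cover}
Fix any $\omega$. Suppose that for every $\eta>0$ there are a precoder $f$ and a compact set $\mathcal K$, independent of $\delta$, such that $\Pr\{\vg\in\mathcal K\}\ge1-\eta$ and $\{S(\vg)f(\va):\vg\in\mathcal K\}$ is covered by $O(\delta^{-2\Delta})$ balls of radius $\delta$. Then $G\ge Q-\Delta$.
\end{lemma}

\subsection{Converse}
We drop the distortion constraint. Let $U^{(i)}$ consist of $W$, all echo noises, and the gains and receiver noises of the blocks before block $i$. It determines the earlier outputs and is independent of the gains and receiver noise of block $i$. Given $U^{(i)}$, the input of block $i$ is a function of the current $\va$, and its entry in slot $0$ is constant. Let $J$ be a uniform block index, let $U=(J,U^{(J)})$, and let $X,Y,N,\vg$ refer to block $J$. Fano's inequality gives
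\[
nTR\le\sum_{i=1}^nI\big(U^{(i)};Y^{(i)}\big)+o(n)\le nI(U;Y)+o(n),
\]
and $\EE\|X\|^2\le TP$.

Put $\bar X_t=X_t$ if $|X_t|\ge1$ and $\bar X_t=1$ otherwise. Define $A=[\Log(S(\vg)\bar X)]_\delta$. Then
\[
|Y_t-e^{A_t}|\le|N_t|+2|S_t|+O(\delta)|S_t\bar X_t| .
\]
The right side has mean $O(1)$ by the Cauchy--Schwarz inequality, so $h(Y|A)\le O(1)$. Also $h(Y|A,U)\ge h(Y|U,\vg)=h(N)$. Therefore
\begin{equation}\label{eq:reduce}
I(U;Y)\le I(U;A)+I(U;Y|A)\le H(A)-H(A|U)+O(1).
\end{equation}
The imaginary part of $A_t$ takes $O(1/\delta)$ values. Its real part is a multiple of $\delta$ with mean absolute value $O(\log P)$. Hence
\begin{equation}\label{eq:HA}
H(A)\le T\log P+O(\log\log P).
\end{equation}

Given $U$, the variable $\Log(S_0\bar X_0)$ has a density bounded by a constant. Thus $H(A|U)\ge\log P-O(1)$, which proves $G\le Q-1$ in part 1).

If $M\ge1$, apply Lemma \ref{lem:entropy} for each value of $U$. With \eqref{eq:reduce} and \eqref{eq:HA}, this gives
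\begin{equation}\label{eq:conv}
T\,C(D,P)\le\Big(T-Q+\frac{L-u}{k}\Big)\log P+O(\log\log P).
\end{equation}
The choices $(k,u)=(\kappa,0)$ and $(k,u)=(\lceil\kappa/2\rceil,\min\{L,\lfloor\kappa/2\rfloor\})$ yield the upper bound in \eqref{eq:upper}. The condition $T>L(2Q-3)$ is equivalent to $\kappa\ge2L$. Under it, $k=u=L$ yields the upper bound in \eqref{eq:collapse}.

\subsection{Achievability}
\begin{IEEEproof}[Proof of Lemma \ref{lem:cover}]
Send $X_0=\sqrt{TP/(1+\epsilon)}$. The echoes of this symbol alone give distortion at most $(1+\epsilon)D_{\min}(P)$. They also give $a^*_l=Z_{l,0}/(\alpha_lX_0)$, which is $a_l$ plus independent Gaussian noise of variance $O(\delta^2)$. For $t\ge1$, send
\[
X_t=c\sqrt P\,U_tf_t(\va^*),
\]
where the data symbols $U_t$ are independent and uniform on the unit disc. A small constant $c>0$ meets the power constraint. The channel from $U=(U_1,\dots,U_{T-1})$ to $Y$ is memoryless across blocks, so the rate $I(U;Y)/T$ is achievable.

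Since $|f_t|$ is bounded below and $\EE\log|S_t|$ is finite,
\[
h(\delta Y)\ge h(\delta Y_0)+h(\delta Y_1,\dots,\delta Y_{T-1}|\vg,\va^*,N)\ge-O(1).
\]
Let $F=S(\va^*,\vb)f(\va^*)$. Given $U$ and $[F]_\delta$, the vector $\delta Y$ is known up to an error of mean norm $O(\delta)$. Hence $h(\delta Y|U)\le H([F]_\delta)+2T\log\delta+O(1)$, and
\begin{equation}\label{eq:ach}
T\,C(D,P)\ge T\log P-H([F]_\delta)-O(1).
\end{equation}
The law of $(\va^*,\vb)$ tends to that of $\vg$ in total variation, so $(\va^*,\vb)\notin\mathcal K$ has probability at most $2\eta$ for large $P$. We have $H([F]_1)=O(1)$, and each value of $[F]_1$ allows $O(P^T)$ values of $[F]_\delta$. Conditioning on $[F]_1$ and on whether $(\va^*,\vb)\in\mathcal K$ gives $H([F]_\delta)\le(\Delta+2\eta T)\log P+O(1)$. Let $P\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

We apply this to three precoders. The last two are used on a large compact set of values of $\va$ where their denominators do not vanish, and $f=\one$ elsewhere.
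\begin{enumerate}
\item \emph{No precoding.} For $f=\one$ we have $H([F]_\delta)\le Q\log P+O(1)$. Then \eqref{eq:ach} gives the lower bounds in \eqref{eq:upper} and \eqref{eq:collapse}.
\item \emph{Inversion, for $M=0$.} With $f_t=1/S_t(\va)$ for $t\ge1$, the effective channel is $(S_0,1,\dots,1)$. Thus $\Delta=1$ and $G\ge Q-1$.
\item \emph{Pairing, for $M=1$.} As in blind alignment \cite{jafar}, a difference of two slots removes a constant coefficient: $S_{2i}-S_{2i-1}$ depends only on $\va$, and it is almost surely nonzero if $e^{\ii\omega_1}\ne1$. Set $f_{2i-1}=f_{2i}=1/(S_{2i}-S_{2i-1})$ for $1\le i\le\lfloor(T-1)/2\rfloor$, and $f_t=1$ in the other slots. The two entries of the effective channel in each pair then differ by $1$. Thus $\Delta=T-\lfloor(T-1)/2\rfloor$ and $G\ge L-\lfloor T/2\rfloor$.
\end{enumerate}
The remaining bound $G\ge\lambda/2$ is proved in Section \ref{sec:align}.

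\begin{remark}
The following points clarify the role of the assumptions.
\begin{enumerate}
\item The converse lets the transmitter know $\va$ exactly from slot $1$ on. It therefore covers noiseless echoes. It also covers feedback of the outputs at the end of each block.
\item For long blocks, causality accounts for only one symbol. Suppose that $\va$ is revealed to the transmitter at the start of its block, with $M\ge1$ and $T\ge L(2Q-3)$. Then $G=1$ for almost every $\omega$. For the upper bound, prepend an idle slot and apply \eqref{eq:conv} with $T+1$. For the lower bound, send data in all $T$ slots with $f=\one/a_1$; the proof of Lemma \ref{lem:cover} applies with $\Delta=Q-1$.
\item Some Doppler shifts must be excluded. If $M=1$ and the $e^{\ii\omega_q}$ are the $Q$th roots of unity, the state has period $Q$. Repeating the pairing precoder with this period gives $G\ge\lfloor L/2\rfloor$ for all $T\ge Q$.
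\end{enumerate}
\end{remark}

\section{An Alignment Precoder for One Unsensed Path}\label{sec:align}
Pairing gives no gain once $T\ge2L$. This section constructs a precoder that remains useful up to $T=L^2$. We assume $M=1$ and $\lambda\ge1$.

\subsection{Problem Formulation}
Put $z_l=e^{\ii\omega_l}$, and let $V$ be the $T\times L$ matrix with entries $V_{t,l}=z_l^t-1$. Then $S(\vg)=V\va+s\one$ with $s=S_0(\vg)$. The transmitter does not know $s$. Near a base point $\bar\va$, consider $f(\va)=\one+\Lambda(\va-\bar\va)$, where $\Lambda$ is a $T\times L$ matrix whose row $0$ is zero. If $\bar\va,s,\Lambda$ are bounded and $\|\va-\bar\va\|=O(\sqrt\delta)$, then
\begin{equation}\label{eq:linear}
S(\vg)f(\va)=V\bar\va+s\one+\big(V+\diag(V\bar\va+s\one)\Lambda\big)(\va-\bar\va)+O(\delta).
\end{equation}
We need a single $\Lambda$ that makes the matrix in \eqref{eq:linear} rank deficient for every $s$. Its kernel is allowed to move with $s$.

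\subsection{Construction}
Let $r_i=\lceil(T+i)/L\rceil$ for $0\le i<\lambda$. The next statement is proved in Appendix \ref{app:align}.

\begin{proposition}\label{prop}
There are $\CC^L$-valued rational functions $\vc_{ij}$ of $(z_1,\dots,z_L,\bar\va)$, for $0\le i<\lambda$ and $0\le j<r_i$, with the following property. Outside the zero set of a nonzero polynomial, the vectors $\vc_{ij}$ are defined and linearly independent, and
\begin{equation}\label{eq:relation}
\sum_{j=0}^{r_i-1}(-V\bar\va)^j\,V\vc_{ij}=0,\qquad 0\le i<\lambda.
\end{equation}
\end{proposition}

For almost every $\omega$, the proposition applies to all $\bar\va$ in an open set $\mathcal O\subset\CC^L$ of full measure. Put $\vc_i(s)=\sum_js^j\vc_{ij}$. By \eqref{eq:relation}, entry $t$ of $V\vc_i(s)$ is a polynomial in $s$ that vanishes at $s=-(V\bar\va)_t$. Polynomial division gives vectors $\xi_{ij}\in\CC^T$, zero in slot $0$, such that
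\[
V\vc_i(s)=-(V\bar\va+s\one)\sum_{j=0}^{r_i-1}s^j\xi_{ij}.
\]
Define $\Lambda\vc_{ij}=\xi_{ij}$, and let $\Lambda$ vanish on the orthogonal complement of the $\vc_{ij}$. This matrix is continuous in $\bar\va\in\mathcal O$. For every $s$, the matrix in \eqref{eq:linear} annihilates the $\lambda$ independent vectors $\vc_i(s)$, so its rank is at most $L-\lambda$.

Let $\mathcal K$ be the product of a large compact set $\mathcal K_1\subset\mathcal O$ and a large disc. Partition $\CC^L$ into cubes of side $\sqrt\delta$. In each cube meeting $\mathcal K_1$, choose $\bar\va\in\mathcal K_1$ and use the corresponding affine precoder. Use $f=\one$ elsewhere.

There are $O(\delta^{-L})$ base points and $O(\delta^{-2})$ values of $[s]_\delta$. Fix both. By \eqref{eq:linear}, the effective channel is within $O(\delta)$ of a ball of radius $O(\sqrt\delta)$ in an affine space of complex dimension at most $L-\lambda$. This neighborhood is covered by $O(\delta^{-(L-\lambda)})$ balls of radius $\delta$. In total $O(\delta^{-(2Q-\lambda)})$ balls suffice, and Lemma \ref{lem:cover} gives $G\ge\lambda/2$. This completes the proof of Theorem \ref{thm}.

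\section{Examples}
The Doppler shifts are generic in both examples.

\subsection{Two Paths, One of Them Sensed}
The case $L=M=1$ is a complex block-fading counterpart of the Gaussian example of \cite{liu} without receiver CSI. The condition for \eqref{eq:collapse} holds for every $T\ge2$, so
\[
C(D,P)=(1-2/T)\log P+O(\log\log P).
\]
The transmitter learns one of the two gains in the first slot, yet sending two pilots per block remains optimal in pre-log.

\subsection{Eleven Paths}
Let $Q=11$. Table \ref{tab} compares a radar that senses all the paths with one that senses ten. At $T=11$, where the pre-log without echoes is zero, the missing path removes exactly half of the saving. From $T=191$ on, it removes all of it.

\begin{table}[h]
\centering
\caption{Symbols saved per block for $Q=11$}\label{tab}
\begin{tabular}{l|ccccc}
\hline
Block length $T$ & $11$ & $41$ & $100$ & $160$ & $\ge191$\\ \hline
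$L=11$, exact value & $10$ & $10$ & $10$ & $10$ & $10$\\
$L=10$, upper bound & $5$ & $2$ & $1$ & $1/4$ & $0$\\
$L=10$, lower bound & $5$ & $1$ & $1/2$ & $0$ & $0$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
For single-antenna links with generic Doppler shifts and long fading blocks, the echoes save $Q-1$ pilots if they reveal every path and none otherwise. This is a statement about the pre-log, with fixed path powers and known Doppler shifts. It does not exclude gains at moderate SNR or gains from learning the geometry.

Two gaps remain for one unsensed path. We have not determined whether $G$ vanishes for $L^2<T\le2L^2-L$, and our bounds differ by a factor of about two for $L\ll T\ll L^2$. Multi-antenna transmitters and stationary fading are also left open.

\appendices
\section{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}
We use two standard inequalities.
\begin{itemize}
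\item \emph{Small-ball inequality} \cite{carbery}. If $\phi$ is a fixed nonzero polynomial of a nondegenerate Gaussian vector, then $\Pr\{|\phi|\le\eta\}=O(\eta^c)$ for some $c>0$.
\item \emph{Path inequality} \cite{blakley}. If $\Phi\ge0$ is symmetric and $\va_0,\dots,\va_k$ are i.i.d., then $\EE\prod_{j=1}^k\Phi(\va_{j-1},\va_j)\ge(\EE\Phi(\va_0,\va_1))^k$. The matrix form in \cite{blakley} extends to kernels by truncation and approximation with step functions.
\end{itemize}
Put $\ell=\log(1/\delta)$ and $\gamma=(L-u)/k$, and assume that $\delta$ is small. No implied constant below depends on $x$ or $\delta$.

\emph{Step 1: An injective linear map.} Let $\Pi:\CC^Q\to\CC^L$ select the sensed coordinates. Given $\va_0\in\CC^L$ and $\vb_1,\dots,\vb_k\in\CC^M$, put $\bar S_j=S(\va_0,\vb_j)\in\CC^T$. For $v=(\vp_1,\dots,\vp_k,\vq_1,\dots,\vq_u)\in(\CC^Q)^{k+u}$, define
\[
\mathcal Jv=\bigg(\sum_{j\le k}\frac{S(\vp_j)}{\bar S_j}+\sum_{j\le u}\frac{S(\vq_j)}{\bar S_j^2},\quad\sum_{j\le k}\Pi\vp_j,\quad\big(S_0(\vp_j)\big)_{j\le k},\quad\big(S_0(\vq_j)\big)_{j\le u}\bigg).
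\]
We first show that $\mathcal J$ is injective for one choice of the parameters. Take $\omega_{L+m}=2\pi(m-1)/T$ for $m\le M$ and $\omega_l=2\pi(M-1+l)/T$ for $l\le L$. Then $S(\vp)$ lists the values at the $T$th roots of unity of a polynomial $p(\zeta)$ of degree at most $Q-1$, and $\Pi\vp$ lists its $L$ highest coefficients. Choose $\va_0$ and $\vb_j$ so that $\bar S_j$ corresponds to $\sigma_j(\zeta)=\zeta^{Q-1}+j+1$. These polynomials are pairwise coprime and have no zero on the unit circle.

Suppose that $\mathcal Jv=0$, and consider
\[
\chi(\zeta)=\sum_{j\le k}\frac{p_j(\zeta)}{\sigma_j(\zeta)}+\sum_{j\le u}\frac{q_j(\zeta)}{\sigma_j(\zeta)^2}.
\]
As $\zeta\to\infty$, we have $\chi=\zeta^{1-Q}\sum_jp_j+O(|\zeta|^{1-Q})$. Since $\deg\sum_jp_j\le Q-1-L$ and $L\le Q-1$, this is $O(|\zeta|^{-L})$. Hence $\chi\prod_{j\le k}\sigma_j\prod_{j\le u}\sigma_j$ is a polynomial of degree at most $(k+u)(Q-1)-L$, which is at most $T-1$ by \eqref{eq:kappa}. It vanishes at $T$ points, so $\chi=0$.

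By coprimality, $\sigma_j$ divides $q_j$, so $q_j$ is a constant multiple of $\sigma_j$. Since $q_j(1)=0\ne\sigma_j(1)$, we get $q_j=0$. The same argument then gives $p_j=0$. Thus $\mathcal J$ is injective.

Consequently, some minor of $\mathcal J$ that uses all columns is not identically zero. After multiplication by powers of the entries of the $\bar S_j$, it is a polynomial $\phi$ in $(\va_0,\vb_1,\dots,\vb_k)$ whose coefficients are trigonometric polynomials in $\omega$. So $\phi\ne0$ for almost every $\omega$. Fix such an $\omega$.

Call $(\va_0,\vb_1,\dots,\vb_k)$ \emph{$K$-regular} if its norm is at most $K$, every entry of every $\bar S_j$ has modulus at least $1/K$, and $\|\mathcal Jv\|\ge\|v\|/K$ for all $v$. Draw these vectors independently from the laws of $\va$ and $\vb$. Except with probability $O(r^{-c})$, the norm is at most $r$, and $\phi$ and all entries of the $\bar S_j$ have modulus at least $1/r$. Then the entries of $\mathcal J$ are $O(r^2)$ and the minor has modulus at least $r^{-O(1)}$. Hence the least singular value of $\mathcal J$ is at least $r^{-O(1)}$. We can therefore fix a constant $\beta>0$ such that, with
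\[
K=\ell^\beta,\qquad\rho=K^{-5},
\]
the tuple fails to be $K$-regular with probability $o(\ell^{-2k})$.

\emph{Step 2: Small entropy produces many chains.} Let
\[
A(\vg)=\big[\Log\big(S(\vg)x(\va)\big)\big]_\delta,\qquad B(\vg)=\big(A(\vg),[\vg]_\rho\big),
\]
and let $p_B$ be the probability mass function of $B$. We will show that
\begin{equation}\label{eq:goal}
\Pr\{p_B(B)\ge\mu\}\ge1/\ell\quad\Longrightarrow\quad\mu\le\ell^{O(1)}\delta^{2(Q-\gamma)}.
\end{equation}
This suffices. Indeed, for $\mu$ equal to twice the bound in \eqref{eq:goal}, we get
\[
H(B)\ge(1-1/\ell)\log(1/\mu)\ge2(Q-\gamma)\ell-O(\log\ell).
\]
Moreover $H(A)\ge H(B)-H([\vg]_\rho)\ge H(B)-O(\log\ell)$ and $2\ell=\log P$.

Assume the hypothesis of \eqref{eq:goal}, with $\mu>0$. Let $\vg$ and $\vg'=(\va',\vb')$ be conditionally i.i.d. given $B$. There are $O(\ell)$ numbers $\theta=2^i\delta$ in $[\delta,1]$. For one of them, the symmetric event
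\[
\mathcal E=\big\{B(\vg)=B(\vg'),\ \ p_B(B(\vg))\ge\mu,\ \ \theta\le\max\{\|\va'-\va\|,\delta\}<2\theta\big\}
\]
has probability $\Omega(\ell^{-2})$.

Build a chain as follows. Draw $\va_0$ from the law of $\va$. For $j=1,\dots,k$, draw $\vb_j$ from the law of $\vb$, independently of the past, and put $\vg_j=(\va_{j-1},\vb_j)$. Then draw $\vg_j'=(\va_j,\vb_j')$ from the law of $\vg$ conditioned on $B=B(\vg_j)$.

Let $\Phi$ be the density of the measure $\Pr\{(\va,\va')\in\cdot\,,\mathcal E\}$ with respect to the product of the marginal laws. It exists because $B$ is discrete, and it is symmetric. The probability that all pairs $(\vg_j,\vg'_j)$ lie in $\mathcal E$ is the left side of the path inequality for $\Phi$, so it is $\Omega(\ell^{-2k})$.

Let $\mathcal C$ be the set of such chains for which $(\va_0,\vb_1,\dots,\vb_k)$ is $K$-regular. These vectors were drawn independently, so Step 1 gives $\Pr(\mathcal C)=\Omega(\ell^{-2k})$. Given $\va_0$, the Lebesgue density of $(\vb_j,\vg_j')_{j\le k}$ on $\mathcal C$ is $O(\mu^{-k})$, because each conditioning event has probability at least $\mu$. Writing $\mathcal C(\va_0)$ for the section of $\mathcal C$ at $\va_0$, we obtain
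\begin{equation}\label{eq:volume}
\mu^k\le O(\ell^{2k})\sup_{\va_0}\vol\mathcal C(\va_0).
\end{equation}

\emph{Step 3: The endpoints nearly determine the chain.} Let $s_j$ be the first entry of $\vb_j$, which is the gain of the path with zero Doppler shift. Put $\vd_j=\vg_j'-\vg_j$, so that $\|\vd_j\|=O(\rho)$ on $\mathcal C$.

Take two chains in $\mathcal C$, and mark the second with tildes. Suppose that they have the same $\va_0$ and $\va_k$. Suppose also that they have the same $\vb_1,\dots,\vb_k$, except for differences $e_j=\tilde s_j-s_j$ with $|e_j|\le2\rho$ for $j\le u$. Set $e_j=0$ for $j>u$, and define
\[
\vp_j=\tilde\vd_j-\vd_j,\qquad\vq_j=-e_j\vd_j,\qquad v=(\vp_1,\dots,\vp_k,\vq_1,\dots,\vq_u).
\]
We claim that
\begin{equation}\label{eq:stable}
\|v\|=O(K^2\delta).
\end{equation}

Form $\bar S_j$ and $\mathcal J$ from the first chain. Since $\va_j=\va_0+\sum_{i\le j}\Pi\vd_i$,
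\begin{equation}\label{eq:J2}
\sum_{j\le k}\Pi\vp_j=0,\qquad\|\tilde\va_j-\va_j\|=O(\|v\|).
\end{equation}
For both chains, $S(\vg_j)$ and $S(\vg'_j)$ are within $O(\rho)$ of $\bar S_j$. Hence
\[
\psi_j=\Log\big(1+S(\vd_j)/S(\vg_j)\big)
\]
and $\tilde\psi_j$ are well defined and of size $O(K\rho)$. The equality $A(\vg_j')=A(\vg_j)$ gives
\begin{equation}\label{eq:ratio}
e^{\psi_j}=\frac{S(\vg'_j)}{S(\vg_j)}=\frac{x(\va_{j-1})}{x(\va_j)}\,e^{O(\delta)},
\end{equation}
and likewise for the second chain. Since $x_0$ is constant, slot $0$ of \eqref{eq:ratio} shows that $S_0(\vd_j)$ and $S_0(\tilde\vd_j)$ are $O(K\delta)$. Thus
\begin{equation}\label{eq:J3}
S_0(\vp_j)=O(K\delta),\qquad S_0(\vq_j)=O(K\delta).
\end{equation}
Now multiply \eqref{eq:ratio} over $j$. The precoder values telescope to $x(\va_0)/x(\va_k)$, which is the same for both chains. The $\psi_j$ and $\tilde\psi_j$ are too small to produce a nonzero multiple of $2\pi\ii$, so
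\begin{equation}\label{eq:tele}
\sum_{j\le k}(\tilde\psi_j-\psi_j)=O(\delta).
\end{equation}

To linearize \eqref{eq:tele}, let $\sigma$ be an entry of $\bar S_j$. On the region $|y|,|w-\sigma|=O(\rho)$, the function $\Log(1+y/w)$ has partial derivatives
\[
\partial_y=\frac1{w+y}=\frac1\sigma+O(K^2\rho),\qquad
\partial_w=\frac{-y}{w(w+y)}=-y\Big(\frac1{\sigma^2}+O(K^3\rho)\Big).
\]
First keep $y=S(\vd_j)$ fixed and move $w$ from $S(\vg_j)$ to $S(\tilde\vg_j)$. By \eqref{eq:J2}, this displacement is $e_j\one+O(\|v\|)$. Then move $y$ by $S(\vp_j)$. The result is
\begin{equation}\label{eq:J1}
\tilde\psi_j-\psi_j=\frac{S(\vp_j)}{\bar S_j}+\frac{S(\vq_j)}{\bar S_j^2}+O(K^3\rho\|v\|).
\end{equation}
Combining \eqref{eq:J2} and \eqref{eq:J3}--\eqref{eq:J1} with regularity gives
\[
\|v\|/K\le\|\mathcal Jv\|\le O(K\delta)+O(K^{-2}\|v\|).
\]
The last term can be absorbed because $K\to\infty$. This proves \eqref{eq:stable}.

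\emph{Step 4: The volume of the set of chains.} Replace each coordinate $\vb_j'$ by $\vb_j'-\vb_j$, which preserves volume. We bound $\vol\mathcal C(\va_0)$ by Fubini's theorem.
\begin{enumerate}
\item The endpoint $\va_k$ is within $2k\theta$ of $\va_0$. This contributes $O(\theta^{2L})$.
\item The entries of $\vb_1,\dots,\vb_k$ other than $s_1,\dots,s_u$ range over a set of volume $\ell^{O(1)}$. There are $\ell^{O(1)}$ choices of $[s_1]_\rho,\dots,[s_u]_\rho$.
\item With these data fixed, \eqref{eq:stable} applies to any two chains. It confines each of the $kQ-L$ complex entries of $\va_1,\dots,\va_{k-1}$ and $(\vb'_j-\vb_j)_{j\le k}$ to a disc of radius $O(K^2\delta)$.
\item It also confines each of $s_1,\dots,s_u$ to a disc of radius $O(K^2\delta/\theta)$. Indeed, if $\theta>\delta$, then $\|\vd_j\|\ge\theta$ and $|e_j|\theta\le\|\vq_j\|$. If $\theta=\delta$, the bound follows from $|e_j|\le2\rho$.
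\end{enumerate}
Since $u\le L$ and $\theta\le1$, it follows that
\[
\vol\mathcal C(\va_0)\le\ell^{O(1)}\,\theta^{2L}\,\delta^{2(kQ-L)}(\delta/\theta)^{2u}\le\ell^{O(1)}\delta^{2k(Q-\gamma)}.
\]
Together with \eqref{eq:volume}, this proves \eqref{eq:goal} and the lemma.

\section{Proof of Proposition \ref{prop}}\label{app:align}
Put $\tau=T-1\ge L$. Then $r_i=\lfloor(\tau+i)/L\rfloor+1\ge2$, so $\lambda\le L/2$. Slot $0$ of \eqref{eq:relation} holds trivially. For each $i$, the other slots form $\tau$ linear equations in $(\vc_{ij})_{j<r_i}$, with coefficients that are polynomials in $(z_1,\dots,z_L,\bar\va)$.

It suffices to find one complex parameter point at which each system has rank $\tau$ and the systems have solutions with all $\vc_{ij}$ independent. Given such a point, choose an invertible $\tau\times\tau$ submatrix of each system, keep the other unknowns fixed, and solve by Cramer's rule. The solutions are rational in the parameters. Their denominators, and a minor certifying independence, are nonzero at the chosen point and hence not identically zero.

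\emph{Choice of the point.} Take $z_l=z^l$ with $0<z<1$, and $\bar\va=(0,\dots,0,-1)$. With $\zeta_t=z^t$, we have $(-V\bar\va)_t=\zeta_t^L-1$. Also $(V\vc)_t=(\zeta_t-1)p(\zeta_t)$, where $\vc\mapsto p$ is a linear bijection onto the polynomials of degree less than $L$. System $i$ thus says that
\[
\sum_{j<r_i}(\zeta^L-1)^jp_{ij}(\zeta)
\]
vanishes at $\zeta_1,\dots,\zeta_\tau$. Every polynomial of degree less than $r_iL$ has a unique expansion of this form, and $r_iL>\tau+i$. By interpolation the system has rank $\tau$. It is solved by the digits $p_{ij}$, in base $\zeta^L-1$, of $\zeta^iE(\zeta)$, where
\[
E(\zeta)=\prod_{t=1}^\tau(\zeta-z^t)=\sum_mE_m\zeta^m .
\]

\emph{Independence.} For each $i$, the digits in base $\zeta^L-1$ and in base $\zeta^L$ are related by an invertible triangular matrix. We may therefore work in base $\zeta^L$. There, digit $j$ of $\zeta^iE$ has coefficient vector $(E_{o+c})_{0\le c<L}$, with offset $o=jL-i$. The offsets are distinct. We must show that the matrix with these rows has full row rank for some $z$.

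The coefficient $E_m$ is zero outside $0\le m\le\tau$. Within this range, as $z\to0$,
\[
E_m=\pm z^{\varphi(m)}(1+O(z)),\qquad\varphi(m)=(\tau-m)(\tau-m+1)/2 .
\]
We assign distinct columns $c$ to the rows so that $0\le o+c\le\tau$.
\begin{enumerate}
\item A row with $j=r_i-1$ requires only $c\le(\tau+i)\bmod L$. These $\lambda$ bounds are distinct nonnegative integers, so these rows can receive the columns $0,\dots,\lambda-1$.
\item A row with $j=0$ requires only $c\ge i$. Since $\lambda\le L/2$, these rows can receive the columns $L-\lambda,\dots,L-1$.
\item Every other row accepts every column, and enough columns remain because $\sum_ir_i\le L$.
\end{enumerate}
Thus the determinant on the assigned columns has at least one nonzero term in its permutation expansion.

Suppose that a nonzero term matches offsets $o<o'$ with columns $c<c'$, respectively. The indices $o+c'$ and $o'+c$ lie strictly between $o+c$ and $o'+c'$, and have the same sum. Since $\varphi$ is strictly convex, exchanging the two columns gives a nonzero term of strictly lower order in $z$. The order-reversing matching is therefore the unique term of lowest order. Hence the determinant is nonzero for small $z>0$, which proves the proposition.

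\end{document}
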